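# Bounds for Influence in Diffusion Networks beyond Mean Field and Application to Critical Percolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Lemonnier, Scaman and Vayatis bounded the influence of a set of nodes in an independent cascade on $n$ nodes in terms of the spectral radius $\rho$ of a symmetrized hazard matrix. At $\rho=1$, their bounds are $O(n^{2/3})$ for a given node and $O(\sqrt n)$ for a random node. We improve these results in three ways. For $\rho\le1/2$, we determine the largest possible influence exactly. For every directed network with $\rho\le1$, we show that the matrix of infection probabilities has norm at most $9/2$ from $\ell^{3/2}$ to $\ell^3$. The bound $O(n^{2/3})$ therefore holds for the $\ell^3$ norm of all $n$ individual influences, and a random node has influence at most $\frac92n^{1/3}$. Finally, among undirected networks with a given $\rho\le1$, the Erdős–Rényi graph asymptotically maximizes both the largest eigenvalue of this matrix and the influence of a random node. At $\rho=1$, the maximum is $(1.83\ldots+o(1))\,n^{1/3}$.

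## 1 Introduction

The independent cascade model describes the spread of a product, a rumor or a disease along the edges of a network. Its central quantity is the *influence* of a set of nodes: the expected number of nodes that the set eventually infects. Since Kempe, Kleinberg and Tardos [10], much work has gone into estimating and maximizing it.

On the theoretical side, one seeks bounds valid on every finite network. Draief, Ganesh and Massoulié [6] gave a spectral bound for sub-critical epidemics. Lemonnier, Scaman and Vayatis [13] sharpened it and extended it to all regimes. Their sequel [14] allows local correlations and makes the critical orders explicit: $n^{2/3}$ for a given node and $\sqrt n$ for a random one. Other refinements treat sensitive edges separately, including those adjacent to the seeds [12], or use nonbacktracking message passing [1]. Recently, Christoph, Morawski and Wigderson [5] showed that the spectral radius locates a percolation transition on general finite graphs, at any fixed distance from the threshold.

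The bounds of [13, 14] rest on a mean-field inequality, which replaces the infection pressure on each node by its expectation. This is wasteful when most outbreaks die quickly and a few become large. On the critical Erdős–Rényi graph, for example, the influence of a node has order only $n^{1/3}$ [9].

This paper proves three bounds.

- Proposition 1 uses the same data as the main bound of [13] and is never weaker. In a range containing all spectral radii in $(0,1/2]$, it is strictly stronger and exactly attained.
- Proposition 2 takes the fluctuations of the pressure into account, on every directed network. At the threshold, it gains a power of $n$ for a random node, and for a given node whose outgoing edges are sufficiently weak.
- Proposition 3 gives the sharp constant for the largest eigenvalue of the matrix of infection probabilities, on undirected networks with spectral radius at most $1$. The Erdős–Rényi graph is asymptotically extremal, with no assumption on degrees, density or expansion.

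For undirected networks, the order $n^{1/3}$ for a random node can also be deduced by combining [14] with Hutchcroft's tightness inequality [7]. To our knowledge, the inequality of Proposition 2 and the extremality statement are new.

Section 2 introduces the model and Section 3 states the bounds. Section 4 applies them to epidemiology and percolation, and Section 5 tests them on particular networks. The main proofs are in the Appendix.

## 2 Cascade model

### 2.1 Influence and the influence matrix

Let $V=\{1,\dots,n\}$. Each directed edge $(i,j)$ is open independently with probability $p_{ij}\in[0,1)$, and $p_{ii}=0$. For a set $A$ of $n_0$ *influencers*, let $R(A)$ be the set of nodes reachable from $A$ by open paths, including $A$. The influence of $A$ is $\sigma(A)=\mathbb E|R(A)|$. Its average over all sets of size $n_0$ is denoted $\sigma_{\rm uniform}$. We assume $1\le n_0<n$ and write $m=n-n_0$.

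**Definition.** The *influence matrix* $\tau$ has entries $\tau_{ji}=\mathbb P(i\in R(\{j\}))$.

The network is *undirected* if $p_{ij}=p_{ji}$ for all $i,j$. In that case, $R(\{j\})$ has the law of the component of $j$ in bond percolation with probabilities $p_{ij}$ (see [13]), and $\tau$ is symmetric.

### 2.2 Hazard matrix and exposure

Put $\phi(z)=-\ln(1-z)$. Following [13], the *hazard matrix* is $H_{ij}=\phi(p_{ij})$, and $H(A)$ is obtained from $H$ by setting the columns in $A$ to zero. With $\rho(\cdot)$ denoting spectral radius, let
$$\rho_c=\rho\Big(\frac{H+H^\top}2\Big),\qquad \rho_c(A)=\rho\Big(\frac{H(A)+H(A)^\top}2\Big)\le\rho_c .$$
Thus $z^\top Hz\le\rho_c\|z\|_2^2$ for every $z$. All $\ell^p$ norms are unnormalized. We write $H(S,i)=\sum_{k\in S}H_{ki}$.

**Definition.** The *exposure* of $A$ is the vector $h=(H(A,i))_{i\notin A}$.

Let $\tau'$ be the influence matrix of the network induced on $V\setminus A$. The radius $\rho_c$ of that network is at most $\rho_c(A)$. We have
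$$\sigma(A)\le n_0+h^\top\tau'\mathbf 1,\qquad \sigma_{\rm uniform}\le\frac{n_0}{n}\,\mathbf 1^\top\tau\mathbf 1. \tag{1}$$
The first inequality is a union bound over the last edge by which a path leaves $A$. The second is a union bound over the influencers.

## 3 Upper bounds for the influence

Let $\alpha=n_0/m$ and $\rho>0$. Proposition 1 of [13] shows that, if $\rho_c(A)\le\rho$, then
$$\sigma(A)\le n_0+\gamma_1m,\qquad\text{where }\gamma_1\in(0,1)\text{ solves }\ \phi(\gamma_1)=\rho\,(\gamma_1+\alpha/\gamma_1). \tag{2}$$
Our first result improves this bound under the same hypothesis.

**Proposition 1.** *Assume $\rho_c(A)\le\rho$, and define*
$$\gamma_*=\begin{cases}1-e^{-2\rho\sqrt\alpha}&\text{if }1-e^{-2\rho\sqrt\alpha}<\sqrt\alpha,\\ \gamma_1&\text{otherwise.}\end{cases}$$
*Then $\sigma(A)\le n_0+\gamma_*m$. In the first case, $\gamma_*<\gamma_1$ and some network with $\rho_c(A)=\rho$ attains the bound. This case holds whenever $\rho\le1/2$ or $n_0\ge n/2$.*

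**Corollary 1.** *If $\rho_c(A)\le1/2$, then $\sigma(A)\le n_0+2\rho_c(A)\sqrt{n_0m}$. For fixed $n_0$ and $\rho\in(0,1)$, the supremum of $\sigma(A)$ over networks with $\rho_c(A)\le\rho$ is, as $n\to\infty$,*

- *$(2\rho+o(1))\sqrt{n_0n}$ if $\rho\le1/2$;*
- *$\big(\sqrt{\rho/(1-\rho)}+o(1)\big)\sqrt{n_0n}$ if $\rho\ge1/2$.*

The constant in [13] is $\sqrt{\rho/(1-\rho)}$ for all $\rho<1$. It is thus optimal for $\rho\ge 1/2$, and too large by an unbounded factor as $\rho\to0$.

The second result goes beyond the mean-field inequality. Let $\gamma_0=\gamma_0(\rho)$ be the largest solution in $[0,1)$ of $\phi(\gamma)=\rho\gamma$, and put
$$K(n,\rho)=\big(\gamma_0n^{1/3}+\tfrac32\big)\big(\gamma_0n^{1/3}+3\big).$$
For $\rho\le1$, we have $\gamma_0=0$ and $K=9/2$, whatever the size of the network.

**Proposition 2.** *For every directed network with $\rho_c\le\rho$ and all nonnegative vectors $a,b$,*
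$$a^\top\tau\,b\le K(n,\rho)\,\|a\|_{3/2}\,\|b\|_{3/2}.$$

**Corollary 2.** *On every directed network:*

1. *for every $A$, $\ \sigma(A)\le n_0+K(m,\rho_c(A))\,\|h\|_{3/2}\,m^{2/3}$;*
2. *$\big(\sum_{v\in V}\sigma(\{v\})^3\big)^{1/3}\le K(n,\rho_c)\,n^{2/3}$;*
3. *$\sigma_{\rm uniform}\le K(n,\rho_c)\,n_0\,n^{1/3}$.*

Suppose $\rho_c\le1$. For a node with $d$ outgoing edges, each of hazard at most $1/d$, item 1 gives $\sigma(\{v\})\le1+\frac92(n^2/d)^{1/3}$. At the threshold, (2) gives order $n^{2/3}$ for every $d$. Item 2 shows that the $k$-th most influential node has influence at most $\frac92(n^2/k)^{1/3}$. Item 3 improves the critical order $\sqrt{n_0n}$ of [13, 14] whenever $n_0=o(n^{1/3})$.

The third result identifies a sharp constant. Janson and Warnke [9, Theorem 1.3] prove that, for $p=1/n+(\lambda+o(1))n^{-4/3}$, the component of a given vertex in $G(n,p)$ has expected size
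$$(f(\lambda)+o(1))\,n^{1/3}, \tag{3}$$
where $f$ is an explicit, smooth, positive function. Numerically, $f(0)=1.83\ldots$

**Proposition 3.** *There is an absolute constant $c_0$ such that, for every undirected network with $n\ge2$ and $\rho_c\le\rho\le1$, and every $\varepsilon\in(0,1]$,*
$$\rho(\tau)\le(1+\varepsilon)\,f\big((\rho-1)n^{1/3}\big)\,n^{1/3}+c_0\,\varepsilon^{-6}\ln^3n .$$

Let $\chi_n(\rho)$ be the influence of a node in the complete network with all hazards equal to $\rho/(n-1)$. This is the Erdős–Rényi graph with $\rho_c=\rho$.

**Corollary 3.** *There is a sequence $\varepsilon_n\to0$ such that, for every $\rho\in[0,1]$ and every undirected network:*

1. *if $\rho_c\le\rho$, then $\rho(\tau)\le(1+\varepsilon_n)\chi_n(\rho)$ and $\sigma_{\rm uniform}\le(1+\varepsilon_n)\,n_0\,\chi_n(\rho)$;*
2. *if $\rho_c(A)\le\rho$ and $m\ge2$, then $\sigma(A)\le n_0+(1+\varepsilon_m)\,\chi_m(\rho)\sqrt m\,\|h\|_2$.*

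## 4 Application to epidemics and percolation

### 4.1 The SIR model

Consider an SIR epidemic on an undirected graph with adjacency matrix $\mathcal A$. Each edge transmits at rate $\beta$, and the infectious periods $D_k$ are independent with mean $\mu$.

As in Kuulasmaa's comparison [11], replacing $D_k$ by $\mu$ cannot decrease any infection probability. Indeed, given $D_k$ and all edges not leaving $k$, the probability that a given node is infected is either constant or of the form $1-e^{-cD_k}$. It is therefore concave in $D_k$. Replacing the periods one at a time shows that our upper bounds apply with $H=\beta\mu\mathcal A$.

In particular, if $\beta\mu\rho(\mathcal A)\le1$, one uniformly chosen initial case causes an outbreak of expected size at most
$$\min\{\tfrac92,\ f(0)+o(1)\}\,n^{1/3}.$$
At the threshold, the bound $\sqrt n/(1-\beta\mu\rho(\mathcal A))$ of [6] is infinite, and those of [13, 14] have order $\sqrt n$.

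### 4.2 Bond percolation

In bond percolation, $\mathbf 1^\top\tau\mathbf 1=\mathbb E\sum_C|C|^2$, where the sum runs over the components. Dividing by $n$ gives the *susceptibility*.

**Corollary 4.** *Let $(\rho_n)$ be a bounded nonnegative sequence such that either $\rho_n\le1$ for all $n$, or $(\rho_n-1)n^{1/3}\to+\infty$. The supremum of the susceptibility over undirected networks with $n$ nodes and $\rho(H)\le\rho_n$ is $(1+o(1))\chi_n(\rho_n)$.*

For $\rho(H)\le1$, the size $C_1$ of the largest component therefore satisfies
$$\mathbb E\,C_1\le\Big(\mathbb E\sum_C|C|^2\Big)^{1/2}\le\big(\sqrt{f(0)}+o(1)\big)n^{2/3},\qquad \sqrt{f(0)}=1.35\ldots$$
The corresponding constant in [14, Corollary 4], which concerns only $\mathbb E\,C_1$, is $(27/(2e))^{1/3}=1.70\ldots$

## 5 Application to specific networks

### 5.1 Stars and complete bipartite networks

Give hazard $2\rho/\sqrt{n_0m}$ to each edge from $A$ to $V\setminus A$, and hazard zero to all other edges. Then $\rho_c(A)=\rho$, and each node outside $A$ is infected with probability $1-e^{-2\rho\sqrt\alpha}$. This is the equality case of Proposition 1.

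### 5.2 Stars joined to a clique

We use the random star networks of [14]. Fix $n_0$ and $\rho\in(1/2,1)$. Give hazard $a=2\sqrt{\rho(1-\rho)/(n_0m)}$ to the edges from $A$ to $V\setminus A$, and hazard $(2\rho-1)/(m-1)$ to the edges inside $V\setminus A$. The radius $r=\rho_c(A)$ is the positive root of $r(r-2\rho+1)=\rho(1-\rho)$, so $r=\rho$.

A node outside $A$ is infected with probability $\mathbb E[1-e^{-an_0N}]$, where $N$ is the size of its component in $V\setminus A$. As $m\to\infty$, $N$ converges in law to the total progeny of a Poisson$(2\rho-1)$ branching process, which has mean $1/(2-2\rho)$. Fatou's lemma gives
$$\sigma(A)\ge\big(\sqrt{\rho/(1-\rho)}-o(1)\big)\sqrt{n_0m}.$$

### 5.3 Erdős–Rényi networks

For one influencer in the complete network with $\rho_c=1$, the bounds compare as follows.

| Source | Leading term |
|---|---|
| [13], given node | $2^{1/3}n^{2/3}$ |
| [13], random node | $\sqrt{2n}$ |
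| Corollary 2, given or random node | $\frac92\,n^{1/3}$ |
| Corollary 3, given or random node | $f(0)\,n^{1/3}$ |
| True value, by (3) | $f(0)\,n^{1/3}$ |

For fixed $\rho_c>1$, Corollary 2 gives $(\gamma_0^2+o(1))n$, which is the true value. The bounds of [13, 14] give $(\gamma_0+o(1))n$.

## 6 Conclusion

We have determined the worst-case influence exactly for spectral radius at most $1/2$, and proved an inequality that yields the optimal critical order for a random node on directed networks. For undirected networks with $\rho_c\le1$, the Erdős–Rényi graph asymptotically maximizes the influence of a random node.

We have not proved this extremality for directed networks, or in the upper half of the critical window, $0<(\rho-1)n^{1/3}=O(1)$. The best constant for the single most influential node at $\rho=1$ also remains undetermined. There, for large $n$, Proposition 1 coincides with (2).

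## APPENDIX: Mathematical arguments

### Proofs of Proposition 1 and Corollary 1

We follow the proof of (2) in [13], with one additional parameter in the test vector.

*Proof of Proposition 1.* For $i\notin A$, let $Z_i=\mathbb P(i\in R(A))$, and let $R^{(i)}$ be the set reached from $A$ by open paths avoiding $i$. The edges into $i$ are independent of $R^{(i)}$, so $1-Z_i=\mathbb E\,e^{-H(R^{(i)},i)}$. By Jensen's inequality,
$$\phi(Z_i)\le h_i+(H'^\top Z)_i,$$
where $H'$ is the restriction of $H$ to $V\setminus A$.

For $0<t\le1$, evaluate the quadratic form of $H(A)$ at the vector equal to $t$ on $A$ and to $Z$ elsewhere. This gives
$$t\sum_{i\notin A} Z_i\phi(Z_i)\le t\,h^\top Z+Z^\top H'Z\le\rho\,(t^2n_0+\|Z\|_2^2).$$
Put $z=\|Z\|_2/\sqrt m$, so that $\sigma(A)\le n_0+mz$. We may assume $z>0$. The function $x\mapsto\sqrt x\,\phi(\sqrt x)=\sum_{k\ge1}x^{(k+1)/2}/k$ is convex, so $\sum_iZ_i\phi(Z_i)\ge mz\phi(z)$. Hence
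$$\frac{\phi(z)}z\le\rho\min_{0<t\le1}\Big(\frac{t\alpha}{z^2}+\frac1t\Big)=\begin{cases}2\rho\sqrt\alpha/z,&z<\sqrt\alpha,\\ \rho(1+\alpha/z^2),&z\ge\sqrt\alpha.\end{cases}$$
The left side increases in $z$, the right side decreases, and they meet at $\gamma_*$. Thus $z\le\gamma_*$.

Since $2\sqrt\alpha/z<1+\alpha/z^2$ for $z<\sqrt\alpha$, we have $\gamma_*<\gamma_1$ in the first case. Section 5.1 gives equality. The last assertion follows from $1-e^{-x}<\min(x,1)$ for $x>0$. ∎

*Proof of Corollary 1.* For $\rho\le1/2$, use $1-e^{-x}\le x$ and Section 5.1. For $1/2<\rho<1$, the inequality $\phi(\gamma_1)\ge\gamma_1$ gives $\gamma_1^2\le\alpha\rho/(1-\rho)$. Section 5.2 gives the matching lower bound. ∎

### Proofs of Proposition 2 and Corollary 2

Put $\psi(z)=\phi(z)-z=\sum_{k\ge2}z^k/k$ and $\Gamma=\gamma_0n^{1/3}$. We start with a deterministic lemma.

**Lemma 1.** *Assume $\rho_c\le\rho$, and let $M$ be $H$ or $H^\top$. Let $y\ne0$, $d$ and $a$ be nonnegative vectors such that, for all $i$,*
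$$0\le y_i-d_i<1,\qquad y_i+\psi(y_i-d_i)\le(My)_i+a_i.$$
*Set $Y=\|y\|_3$ and $D=Y^{-2}\sum_iy_i^2d_i$. Then*
$$Y\le\Gamma+D+\max\Big\{D,\sqrt{2\|a\|_{3/2}}\Big\}.$$

*Proof.* Write $\langle\cdot\rangle$ for the average over $V$. Put $\bar Y=n^{-1/3}Y$, $\bar a=n^{-2/3}\|a\|_{3/2}$ and
$$z=n^{-1/3}(Y-D)=\langle y^2(y-d)\rangle/\bar Y^2\in[0,\bar Y].$$
For $k\ge2$, Hölder's inequality and $(2k-1)/(k-1)\le3$ give
$$\bar Y^2z\le\langle y(y-d)^k\rangle^{1/k}\big\langle y^{(2k-1)/(k-1)}\big\rangle^{(k-1)/k}\le\langle y(y-d)^k\rangle^{1/k}\,\bar Y^{2-1/k}.$$
So $\langle y(y-d)^k\rangle\ge\bar Yz^k$. Summing with weights $1/k$ yields $z<1$ and $\langle y\,\psi(y-d)\rangle\ge\bar Y\psi(z)$.

Now multiply the hypothesis by $y_i$ and average. Since $\langle y^2\rangle\le\bar Y^2$ and $\langle ay\rangle\le\bar a\bar Y$, we obtain
$$\psi(z)\le(\rho-1)_+\bar Y+\bar a .$$
Let $c=2\psi(\gamma_0)/\gamma_0^2\ge1$, with $c=1$ if $\gamma_0=0$. Then $(\rho-1)_+=c\gamma_0/2$. If $z\ge\gamma_0$, then $\psi(z)\ge cz^2/2$, and therefore $z^2\le\gamma_0\bar Y+2\bar a$. This last inequality is immediate when $z<\gamma_0$.

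Let $X=Y-D$, and let $\nu$ be the maximum in the statement. Rescaling gives $X^2\le\Gamma(X+\nu)+\nu^2$, that is, $(X+\nu)(X-\Gamma-\nu)\le0$. Hence $X\le\Gamma+\nu$. ∎

We will apply Jensen's inequality only on the event that the outbreak is large. We detect that event with a random set of marked nodes, as in the ghost-field method [2, 14].

*Proof of Proposition 2.* Assume $\|a\|_{3/2}=1$ and put $Z=\tau^\top a$. By Hölder's inequality, it suffices to prove $\|Z\|_3\le K(n,\rho)$.

Let $G$ contain each node $i$, independently of everything else, with probability
$$q_i=\tfrac23\,Z_i^2/\|Z\|_3^2 .$$
Then $q_i\le2/3$ and $\|q\|_{3/2}=2/3$. By convexity of $\phi$, $\|\phi(q)\|_{3/2}\le\ln3$. Write $R_j=R(\{j\})$.

*Step 1: the probability of reaching $G$.* Let $u_j=\mathbb P(R_j\cap G\neq\emptyset)$. Let $I_{jk}$ indicate that $k$ reaches $G$ by an open path avoiding $j$. Then
$$1-u_j=(1-q_j)\,\mathbb E\,e^{-\sum_kH_{jk}I_{jk}}\ge(1-q_j)\,e^{-(Hu)_j}.$$
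Thus $\phi(u_j)\le(Hu)_j+\phi(q_j)$. Lemma 1 with $d=0$ gives
$$\sum_ja_ju_j\le\|u\|_3\le\Gamma+\sqrt{2\ln3}\le P,\qquad\text{where }P=\Gamma+\tfrac32. \tag{4}$$

*Step 2: splitting $Z$.* Let $R_j^{(i)}$ be the set reached from $j$ by open paths avoiding $i$, with $R_i^{(i)}=\emptyset$. Define
$$E_{ji}=\{R_j^{(i)}\cap G\ne\emptyset\},\qquad Z_i'=\sum_ja_j\,\mathbb P(i\in R_j,\ E_{ji}),\qquad Z''=Z-Z'.$$
For each $j$, the event $E_{ji}$ fails for at most one $i\in R_j\cap G$. Indeed, a shortest open path from $j$ to $G$ avoids all nodes of $G$ except its endpoint. Moreover, $\{i\in G\}$ is independent of $\{i\in R_j\}\setminus E_{ji}$. Therefore
$$\sum_iq_iZ''_i\le\sum_ja_ju_j\le P. \tag{5}$$

*Step 3: the improved mean-field inequality.* For $j\ne i$, the conditional probability of $i\in R_j$, given $R_j^{(i)}$ and $G$, is $\xi_{ji}=1-e^{-H(R_j^{(i)},i)}$. Hence
$$\sum_{j\ne i}a_j\,\mathbb E\,\xi_{ji}=Z_i-a_i,\qquad\sum_{j\ne i}a_j\,\mathbb E\,\phi(\xi_{ji})\le(H^\top Z)_i .$$
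Also $Z_i'=\sum_{j\ne i}a_j\mathbb E[\xi_{ji};E_{ji}]$, and $\sum_{j\neq i}a_j\mathbb P(E_{ji})\le P$ by (4). In particular, $Z_i'<P$. Since $\psi$ is convex and $\psi(0)=0$, Jensen's inequality gives
$$P\,\psi(Z'_i/P)\le\sum_{j\ne i}a_j\,\mathbb E[\psi(\xi_{ji});E_{ji}]\le(H^\top Z)_i-Z_i+a_i .$$

Apply Lemma 1 to $y=Z/P$, $d=Z''/P$ and $a/P$. By (5), $D=\frac32\sum_iq_id_i\le\frac32$. Also $\sqrt{2/P}\le\frac32$. We conclude that $\|Z\|_3\le P(\Gamma+3)=K(n,\rho)$. ∎

*Proof of Corollary 2.* Items 1 and 3 follow from (1) and Proposition 2, applied to $\tau'$ and $\tau$ respectively. For item 2, take $b=\mathbf 1$ and maximize over $a$. ∎

### Proof of Proposition 3

The proof has two stages. We first show that the components of an undirected network with $\rho_c\le1$, suitably weighted, satisfy a one-parameter family of exponential inequalities. We then average this family over the limiting size of an Erdős–Rényi outbreak, which satisfies the same relations with the two variables exchanged.

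We use Sellke's construction [16]. Fix an influencer $j$, and give the other nodes independent thresholds $Q_i\sim{\rm Exp}(1)$. Let $R$ be the smallest set $S\ni j$ such that $Q_i>H(S,i)$ for all $i\notin S$. It is obtained by adding, in successive rounds, the nodes whose threshold has been reached. By lack of memory, these rounds have the law of the generations of the cascade. So $R$ has the law of $R(\{j\})$.

Define the *overshoots* by $O_i=H(R,i)-Q_i\ge0$ for $i\in R\setminus\{j\}$, and $O_j=0$. The next lemma is a form of Wald's identity for epidemics [4].

**Lemma 2.** *For every $u\in[0,1)^V$,*
$$\mathbb E\exp\Big(-\sum_{i\in R}\big[\phi(u_i)-(Hu)_i+u_iO_i\big]\Big)\ge1-u_j .$$

*Proof.* The event $\{R=S\}$ is the intersection of an event depending on $(Q_i)_{i\in S\setminus\{j\}}$ with the events $\{Q_i>H(S,i)\}$, $i\notin S$. If each $Q_i$ is instead given rate $1-u_i$, its probability becomes
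$$\mathbb E\Big[\mathbf 1_{R=S}\prod_{i\in S\setminus\{j\}}(1-u_i)e^{u_iQ_i}\prod_{i\notin S}e^{u_iH(S,i)}\Big].$$
Summing over $S$ gives
$$1=\mathbb E\exp\Big(-\sum_{i\in R\setminus\{j\}}[\phi(u_i)+u_iO_i]+\sum_{i\ne j}u_iH(R,i)\Big).$$
The last sum is at most $\sum_{i\in R}(Hu)_i$. Multiplying by $e^{-\phi(u_j)}=1-u_j$ completes the proof. ∎

The following lemma says that, with high probability, an outbreak on any network wastes nearly as much hazard on already infected nodes as it would on the complete graph.

**Lemma 3.** *For nonempty $S\subset V$, $0<\delta\le1$ and every integer $k\ge2/\delta$,*
$$\mathbb P\Big(|R\cap S|=k,\ \sum_{i\in R\cap S}O_i<(1-2\delta)\frac{k^2}{2|S|}\Big)\le e^{-k\delta^2/4}.$$

*Proof.* Let $I\subset V\setminus\{j\}$. On $\{I\subset R\}$, the set $R$ equals the final set obtained from the influencers $I\cup\{j\}$. The latter set does not depend on $(Q_i)_{i\in I}$. These thresholds are independent, with densities at most $1$. So, for measurable $F\ge0$,
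$$\mathbb E\Big[\mathbf 1_{I\subset R}\prod_{i\in I}F(O_i)\Big]\le\Big(\int_0^\infty F\Big)^{|I|}. \tag{6}$$

Put $t=k/|S|$ and $X=\sum_{i\in (R\cap S)\setminus\{j\}}(1-O_i/t)_+$. Take $F(o)=e^{\delta(1-o/t)_+}-1$, so that
$$\int_0^\infty F=t\,\frac{e^\delta-1-\delta}{\delta}\le\frac{t\delta}2\Big(1+\frac\delta2\Big).$$
Expanding $e^{\delta X}=\prod_i(1+F(O_i))$ and using (6), we get
$$\mathbb E\,e^{\delta X}\le\Big(1+\int_0^\infty F\Big)^{|S|}\le\exp\Big(\frac{k\delta}2\Big(1+\frac\delta2\Big)\Big).$$
By Markov's inequality, $X\le(1+\delta)k/2$ except with probability $e^{-k\delta^2/4}$. If this holds and $|R\cap S|=k$, then
$$\sum_{i\in R\cap S}O_i\ge t(k-1-X)\ge(1-2\delta)tk/2. \qquad∎$$

For $s>0$ and $\lambda\le0$, let $T$ be the first zero of $s+B_t+\lambda t-t^2/2$, where $B$ is a standard Brownian motion. We use the following theorem of Martin-Löf [15] (see also [3]). In $G(N,(1+\lambda N^{-1/3})/N)$, the number of nodes connected to a given set of $\lceil sN^{1/3}\rceil$ nodes, divided by $N^{2/3}$, converges in law to $T$ as $N\to\infty$.

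**Lemma 4.** *We have $\mathbb E\,T\le sf(\lambda)$ and, for every $z\ge0$,*
$$\mathbb E\exp\big(-zT(-\lambda+T/2+z/2)\big)=e^{-sz}.$$

*Proof.* By a union bound and (3), the rescaled sizes in Martin-Löf's theorem have mean at most $sf(\lambda)+o(1)$. Fatou's lemma gives the first claim. The martingale $e^{-zB_t-z^2t/2}$ is bounded by $e^{sz}$ up to the almost surely finite time $T$. Optional stopping gives the second claim. ∎

*Proof of Proposition 3.* Put $\delta=\varepsilon/22$. Since $\rho(\tau)\le n$, we may assume $\delta\ge1/n$, taking $c_0$ large enough. The matrix $\tau$ is symmetric and nonnegative, so it suffices to bound
$$g^\top\tau g=\mathbb E\sum_Cx(C)^2,\qquad x(C)=\sum_{i\in C}g_i,$$
for positive $g$ with $\|g\|_2=1$. The sum runs over the percolation components.

*Step 1: test vectors.* Let $\Theta=\{kn^{-3}:1\le k\le n^3\}$, and put $\kappa_\theta=1-\rho+\theta/2$ for $\theta>0$. For $\theta\in\Theta\setminus\{1\}$, Brouwer's theorem gives a fixed point $u=u^\theta\in(0,1)^V$ of the map $u\mapsto1-\exp(-Hu-\kappa_\theta u-\delta\theta^2/2)$. Thus
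$$\phi(u_i)=(Hu)_i+\kappa_\theta u_i+\delta\theta^2/2. \tag{7}$$
Multiply by $u_i$ and sum, using $\phi(z)\ge z+z^2/2$ and $u^\top Hu\le\rho\|u\|_2^2$. This gives
$$\sum_i u_i^3\le\theta\sum_i u_i^2+\delta\theta^2\sum_i u_i.$$
So $U=n^{-1/3}\|u\|_3$ satisfies $U^2\le\theta U+\delta\theta^2$, and hence $U\le(1+\delta)\theta$. Also, (7) gives $u_i\ge\delta\theta^2/4\ge n^{-9}$.

Set $u^1=\mathbf 1$. Then, for every $\theta\in\Theta$,
$$n^{-9}\le u^\theta_i\le1,\qquad\sum_iu_i^\theta\le(1+\delta)n\theta. \tag{8}$$

*Step 2: weight and effective size.* For nonempty $C\subset V$, define
$$W_\theta(C)=\theta\sum_{i\in C}\frac{g_i^2}{u_i^\theta},\qquad W(C)=\min_{\theta\in\Theta}W_\theta(C),\qquad y(C)=\frac{x(C)^2}{W(C)}.$$
These are deterministic functions of $C$, and we often omit the argument. By the Cauchy–Schwarz inequality,
$$W_\theta\sum_{i\in C}u_i^\theta\ge\theta x^2. \tag{9}$$
At the minimizing $\theta$, (8) and (9) give $y\le2n$.

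For each pair $(\theta,\theta')\in\Theta^2$, partition $V$ into *blocks* according to the integer parts of $\log_{1+\delta}(1/u_i^\theta)$ and $\log_{1+\delta}(1/u_i^{\theta'})$. By (8), each partition has at most $J=100\,\delta^{-2}\ln^2n$ blocks. Put
$$\ell=72\,\delta^{-2}\ln n,\qquad L=J\ell/\delta^2=7200\,\delta^{-6}\ln^3n .$$
Call $C$ *large* if $x(C)^2\ge L\sum_{i\in C}g_i^2$. The components that are not large contribute at most $L$ to $\sum_Cx(C)^2$.

*Step 3: a bound for one influencer.* Fix $j$. Let $\Omega_j$ be the event that every block $S$, in any of the partitions, with $k_S=|R\cap S|\ge\ell$ satisfies
$$\sum_{i\in R\cap S}O_i\ge(1-2\delta)\frac{k_S^2}{2|S|}.$$
There are at most $n^7$ blocks and $n$ values of $k_S$. Lemma 3 therefore gives $\mathbb P(\Omega_j^c)\le n^8e^{-\ell\delta^2/4}=n^{-10}$.

Suppose that $\Omega_j$ holds and that $R$ is large. Evaluate $x,y,W,W_\theta$ at $R$. Fix $\theta\in\Theta\setminus\{1\}$, choose $\theta'$ with $W=W_{\theta'}$, and write $u=u^\theta$ and $u'=u^{\theta'}$. For a block $S$ of the corresponding partition, put
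$$u_S=\max_Su,\qquad u'_S=\max_Su',\qquad w_S=\sum_{i\in R\cap S}g_i^2.$$

The blocks with $k_S<\ell$ contain at most $J\ell$ nodes of $R$. By the Cauchy–Schwarz inequality, they contribute at most $\delta x$ to $x$. Summing over the other blocks and applying Hölder's inequality, we obtain
$$(1-\delta)^4x^4\le\Big(\sum_S\sqrt{k_Sw_S}\Big)^4\le\Big(\sum_S\frac{w_S}{u_S}\Big)\Big(\sum_S\frac{w_S}{u'_S}\Big)\Big(\sum_Su'_S|S|\Big)\Big(\sum_S\frac{u_Sk_S^2}{|S|}\Big).$$
The four factors are at most, respectively,
$$\frac{W_\theta}\theta,\qquad\frac W{\theta'},\qquad(1+\delta)^2n\theta',\qquad\frac{2(1+\delta)}{1-2\delta}\sum_{i\in R}u_iO_i .$$
Let $c=(1-\delta)^4(1-2\delta)(1+\delta)^{-3}$. Since $x^4=W^2y^2$, we conclude that
$$W_\theta\sum_{i\in R}u_iO_i\ge c\,\theta\,\frac{Wy^2}{2n}. \tag{10}$$

Define
$$\Delta=\sum_{i\in R}u_i(\kappa_\theta+O_i),\qquad b_\theta(y)=\theta\Big(\kappa_\theta y+\frac{y^2}{2n}\Big).$$
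Since $\rho\le1$, we have $\kappa_\theta>0$. Inequalities (9) and (10) thus give $\Delta\ge r\,b_\theta(y)$, where $r=cW/W_\theta\in(0,1]$. By concavity,
$$1-e^{-\Delta}\ge c\,\frac W{W_\theta}\big(1-e^{-b_\theta(y)}\big). \tag{11}$$

*Step 4: summing over influencers.* We always have $\Delta\ge0$. Lemma 2 and (7) give $\mathbb E[1-e^{-\Delta}]\le u_j$. The right side of (11) is at most $1$, so
$$c\,\mathbb E\Big[\mathbf 1_{R\text{ large}}\,\frac{W(R)}{W_\theta(R)}\big(1-e^{-b_\theta(y(R))}\big)\Big]\le u_j+n^{-10}\le(1+\delta)u_j .$$
The left side depends only on the law of $R$. As the network is undirected, we may replace $R$ by the percolation component of $j$.

Multiply by $\theta g_j^2/u_j$ and sum over $j$. Within a component $C$, these multipliers add up to $W_\theta(C)$. With $c'=(1+\delta)/c$, we get
$$\Phi(\theta):=\mathbb E\sum_{C\text{ large}}W(C)\big(1-e^{-b_\theta(y(C))}\big)\le c'\theta\qquad\text{for }\theta\in\Theta\setminus\{1\}.$$
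The function $\Phi$ is defined and nondecreasing on all of $(0,\infty)$. It is bounded by $\mathbb E\sum_CW_1(C)=1$. Rounding $\theta$ up to a multiple of $n^{-3}$ therefore gives
$$\Phi(\theta)\le c'(\theta+n^{-3})\qquad\text{for all }\theta>0. \tag{12}$$

*Step 5: averaging over $\theta$.* Take $T$ independent of the percolation, with parameters $\lambda=(\rho-1)n^{1/3}$ and $s=n^{-4/3}$. For $\theta=Tn^{-1/3}$ and $z=yn^{-2/3}$, we have
$$b_\theta(y)=zT(-\lambda+T/2+z/2).$$
Take expectations in (12). By Lemma 4,
$$\mathbb E\sum_{C\text{ large}}W\big(1-e^{-y/n^2}\big)\le c'\big(n^{-5/3}f(\lambda)+n^{-3}\big).$$
Since $y/n^2\le2/n\le2\delta$, we have $1-e^{-y/n^2}\ge(1-\delta)y/n^2$. Recalling that $Wy=x^2$, we find
$$g^\top\tau g\le\frac{c'}{1-\delta}\Big(n^{1/3}f(\lambda)+\frac1n\Big)+L .$$
Finally,
$$\frac{1-\delta}{c'}\ge(1-\delta)^9(1-2\delta)\ge1-11\delta\ge\frac1{1+\varepsilon},$$
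which proves the proposition. ∎

### Proofs of Corollary 3 and Corollary 4

*Proof of Corollary 3.* By (1), both items follow from the bound on $\rho(\tau)$. It suffices to prove $\rho(\tau)\le(1+o(1))\chi_n(\rho_n)$ along any sequence of undirected networks with $n\to\infty$ and $\rho_c\le\rho_n\le1$. Passing to a subsequence, assume $(\rho_n-1)n^{1/3}\to\lambda\in[-\infty,0]$. The edge probability $p$ of the complete network satisfies $np=\rho_n+O(1/n)$.

If $\lambda$ is finite, (3) gives $\chi_n(\rho_n)\sim f(\lambda)n^{1/3}$. The claim follows from Proposition 3 with $\varepsilon=1/\ln n$, since $f$ is continuous and positive.

If $\lambda=-\infty$, a union bound over paths gives $\tau\le\sum_{k\ge0}H^k$ entrywise, so $\rho(\tau)\le1/(1-\rho_n)$. Janson and Luczak [8] show that the expected susceptibility of $G(n,p)$ is asymptotic to $1/(1-np)$ when $n(1-np)^3\to+\infty$. Hence $\chi_n(\rho_n)\sim1/(1-\rho_n)$. ∎

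*Proof of Corollary 4.* The complete network has susceptibility $\chi_n(\rho_n)$, so only the upper bound is needed. For $\rho_n\le1$, it follows from Corollary 3.

If $(\rho_n-1)n^{1/3}\to+\infty$, then $\gamma_0n^{1/3}\to\infty$. Corollary 2 bounds the susceptibility by $K(n,\rho_n)n^{1/3}=(1+o(1))\gamma_0^2n$. In this range, the largest component of the complete network has $(1+o(1))\gamma_0n$ nodes with probability tending to one (see [9, Theorem 2.3(ii)]). Hence $\chi_n(\rho_n)\ge(1-o(1))\gamma_0^2n$. ∎
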